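\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DTV}{D_{\mathrm{TV}}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\arsinh}{arsinh}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title[Dimension-free spectral reduction of TVD]{Dimension-free spectral reduction of TVD between linear images of rotation-invariant densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix two distributions $P$ and $Q$ on $\R^n$, or on the $n\times N$ matrices, $n\ge3$, which admit densities and are invariant under left multiplication by orthogonal matrices. Let $Q_\Sigma$ be the image of $Q$ under $\Sigma^{1/2}$. We prove that the total variation distance (TVD) between $P$ and $Q_\Sigma$ is determined, up to a relative error $C/\sqrt{k+1}$, by
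\[
\det\Sigma,\qquad \|\ln\Sigma\|_F,\qquad\text{and the $k$ largest and $k$ smallest eigenvalues of }\Sigma .
\]
The constant $C$ is absolute, the order in $k$ is optimal, and nothing is assumed about moments, smoothness, monotonicity or independence. The same bound holds for the squared Hellinger distance and the Jensen--Shannon divergence. When the centers may differ, we show that the distance is, up to absolute constants, the sum of the distances produced by one dilation, one planar shear and one shift. For two centered elliptical distributions with arbitrary density generators and $\det\Sigma=1$, we give an explicit formula for the TVD with relative error at most $C\|\ln\Sigma\|_{\mathrm{op}}/\|\ln\Sigma\|_F$. The proofs rest on a Berry--Esseen type bound for the positive definite spherical functions of $SL_n(\R)$, uniform in $n$ and in the spectral parameter.
\end{abstract}

\maketitle

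\section{Introduction}

The total variation distance (TVD), $\DTV(P,Q)=\sup_B|P(B)-Q(B)|$, governs the error of the best test between two models, the cost of replacing one model by the other, and the advantage of an adversary against a randomized privacy mechanism. In high dimension it can rarely be computed. Since the values of interest are often small, one would like to know it up to a \emph{relative} error which does not grow with the dimension.
\smallskip

For normal distributions this is well understood. Barsov and Ul'yanov~\cite{BU} (for small distances) and Devroye, Mehrabian and Reddad~\cite{DMR} showed that the TVD between $N(0,I)$ and $N(0,\Sigma)$ is within absolute constants of $\min\{1,\|\Sigma-I\|_F\}$. See~\cite{AAL} for different means, \cite{BP} for further bounds, and~\cite{BFS} for an algorithm with arbitrarily small relative error. For general product measures, a formula up to absolute constants was recently found in~\cite{AKVZ}. In all these results the coordinates are independent in a suitable basis.
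\smallskip

Ievlev and Shashkov~\cite{IS} took up the problem for centered elliptical distributions, where independence is lost. They start from the fact that an $f$-divergence depends on the two scatter matrices only through the $n$ eigenvalues of $\Sigma=\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}$. These eigenvalues form a maximal invariant, see Nielsen and Okamura~\cite{NO1,NO2}, so an affine change of variables gives nothing more. For decreasing generators, \cite{IS} then bounds the TVD in terms of the determinant and the two extreme eigenvalues. The normal case shows that these three numbers leave an uncertainty of order $\sqrt n$. This raises the question of how much of the spectrum one really needs to know.
\smallskip

In this paper we give an answer which depends neither on the dimension $n\ge3$ nor on the distributions. Take any two rotation-invariant distributions admitting densities. To know the TVD up to a relative error $\varepsilon$, it suffices to know $\det\Sigma$, $\|\ln\Sigma\|_F$ and $O(\varepsilon^{-2})$ extreme eigenvalues (Theorem~\ref{thm:main}). This number of extreme eigenvalues is of the right order (Proposition~\ref{prop:sharp}), and the first two quantities alone determine the TVD up to an absolute constant. The result is not limited to random vectors. It covers samples of any size, matrix-variate distributions and distributions of Wishart type. Thus the role of the Frobenius norm in~\cite{BU,DMR} is a consequence of rotation invariance, and does not need normality.

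We also treat different centers, up to absolute constants (Theorem~\ref{thm:affine}). For two centered elliptical distributions with arbitrary density generators we obtain an explicit formula, whose relative error tends to zero when no eigenvalue dominates (Theorem~\ref{thm:ell}). Finally, we find the order of the TVD under volume-preserving linear maps for two matrix-variate families (Theorem~\ref{thm:matrix}). The constants are not optimized. The results do not cover the Kullback--Leibler divergence, for which Theorem~\ref{thm:main} is false (Remark~\ref{rem:KL}).
\smallskip

We write $1-\DTV$ as a coefficient of a unitary representation, using an embedding of the kind studied by Fuglede and Tops{\o}e~\cite{FT}. We then expand it in spherical functions, as is customary for invariant kernels~\cite{ASTB,Wolf}. The new part is a set of estimates for these functions which are uniform in both $n$ and the spectral parameter. Estimates on a fixed symmetric space may be found in~\cite{BrayPinsky,MT}. In the flat case, limit theorems for $n\to\infty$ are given in~\cite{OV,BR}, where the small eigenvalues also merge into a Gaussian factor. We use a differential equation in the manner of Tikhomirov's version of Stein's method~\cite{Tikhomirov}; our argument is a noncommutative analogue of that of Meckes~\cite{Meckes} for eigenfunctions of the Laplacian. The spectral gap that we need is an instance of Kazhdan's property~(T)~\cite{Kazhdan}, and we obtain it from a sum of squares, in the spirit of~\cite{Ozawa}. Splitting a vector into a few large entries and a regular remainder is familiar from the study of threshold functions~\cite{Servedio}.
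\bigskip

\textbf{Brief organization of the paper.} Section~\ref{sec:general} contains the general theorems and the estimates behind them. They are applied to elliptical distributions in Section~\ref{sec:ell} and to matrix-variate distributions in Section~\ref{sec:matrix}. Short proofs follow the statements, and the others are collected in the Appendix.
\bigskip

\textbf{Notation.} We assume everywhere that $n\ge3$.
\begin{itemize}
\item $C$ and $c$ are positive absolute constants, which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$;
\item $|x|$ is the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\mathrm{op}}$ are the Frobenius and operator norms, and $a\wedge b=\min\{a,b\}$;
\item $e_i$ are the coordinate vectors and $E_{ij}=e_ie_j^\top$;
\item $\fp$ is the space of symmetric $n\times n$ matrices of trace zero, and $\fa=\{h\in\R^n:\sum_ih_i=0\}$;
\item $U$ is uniformly distributed on the unit sphere of $\R^n$;
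\item $TP$ is the image of a measure $P$ under a map $T$, and $\tau_m(x)=x+m$.
\end{itemize}

\section{Bounds on TVD between images of two rotation-invariant distributions}
\label{sec:general}

Let the group of invertible affine maps of $\R^n$ act on a measurable space $\Omega$ by measurable transformations. We call a distribution $P$ on $\Omega$ \emph{admissible} if $OP=P$ for every orthogonal matrix $O$ and the map $T\mapsto TP$ is continuous in TVD.

The main example is $\Omega=\R^{n\times N}$, with $T$ applied to each column. Every density satisfying $f(Ox)=f(x)$ is admissible, since affine changes of variables act continuously on $L^1$. If $X$ has such a density, then the distribution of $XX^\top$ is admissible as well, with shifts acting trivially.

We call a divergence \emph{Hilbertian} if it has the form
\begin{equation}\label{eq:D}
D(P,Q)=1-\int\sqrt{pq}\;\chi\Big(\ln\frac pq\Big)\,d\lambda ,
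\end{equation}
where $p,q$ are densities with respect to a dominating measure $\lambda$, and $\chi$ is the characteristic function of a symmetric random variable. The integrand is zero where $pq=0$. For $\chi(x)=e^{-|x|/2}$ the integrand is $p\wedge q$, so $D=\DTV$. The choice $\chi=1$ gives the squared Hellinger distance. The Jensen--Shannon divergence, measured in bits, is also of this form~\cite{FT}.

\subsection{Centered case}

For a positive definite matrix $\Sigma$, put $Q_\Sigma=\Sigma^{1/2}Q$. By a change of variables and the polar decomposition, the comparison of any two invertible linear images of admissible $P$ and $Q$ reduces to that of $P$ and $Q_\Sigma$. Denote by
\[
R_\omega(P,Q)=\int (\omega p)\wedge((1-\omega)q)\,d\lambda,\qquad 0<\omega<1,
\]
the smallest error probability of a test between $P$ and $Q$ with prior $(\omega,1-\omega)$.

\begin{theorem}\label{thm:main}
Let $P,Q$ be admissible and let $0\le k<n/2$ be an integer. Assume that the positive definite matrices $\Sigma$ and $\Sigma'$ satisfy
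\[
\det\Sigma=\det\Sigma',\qquad\|\ln\Sigma\|_F=\|\ln\Sigma'\|_F,
\]
and have the same $k$ largest and the same $k$ smallest eigenvalues, counted with multiplicity.
\begin{enumerate}
\item[(a)] For every Hilbertian divergence $D$, and in particular for $D=\DTV$,
\[
\big|D(P,Q_\Sigma)-D(P,Q_{\Sigma'})\big|\le\frac{C}{\sqrt{k+1}}\,\min\big\{D(P,Q_\Sigma),\,D(P,Q_{\Sigma'})\big\}.
\]
\item[(b)] For every $0<\omega<1$,
\[
\big|R_\omega(P,Q_\Sigma)-R_\omega(P,Q_{\Sigma'})\big|\le\frac{C}{\sqrt{k+1}}\,\DTV(P,Q_\Sigma).
\]
\end{enumerate}
The constant $C$ is absolute.
\end{theorem}

With $k=0$, part (a) says that $D(P,Q_\Sigma)\asymp D(P,Q_{\Sigma'})$. For instance, a volume-preserving distortion confined to a plane and one of the same Frobenius size spread over all coordinates are about equally easy to detect, in every admissible model. The order of the error cannot be improved, even for elliptical distributions.

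\begin{proposition}\label{prop:sharp}
For every sufficiently large $k$ there exist $n$, uniform distributions $P,Q$ on two centered balls of $\R^n$, and matrices $\Sigma,\Sigma'$ as in Theorem~\ref{thm:main} such that
\[
\big|\DTV(P,Q_\Sigma)-\DTV(P,Q_{\Sigma'})\big|\ge\frac{c}{\sqrt k}\,\DTV(P,Q_\Sigma)>0.
\]
\end{proposition}

\begin{remark}\label{rem:KL}
For the Kullback--Leibler divergence the case $k=0$ already fails. Let $P$ and $Q$ be uniform on the centered balls of radii $1$ and $e^{1/2}$, let $\ln\Sigma=\diag(2,-1,-1,0,\dots,0)$, and let $\Sigma'=\Sigma^{-1}$. Comparing the supports, we see that $\DKL(P\,\|\,Q_\Sigma)<\infty$, whereas $\DKL(P\,\|\,Q_{\Sigma'})=\infty$.
\end{remark}

\subsection{Different centers}

Let $S_\delta=I+\delta E_{12}$ be the shear which adds $\delta$ times the second coordinate to the first.

\begin{theorem}\label{thm:affine}
Let $P,Q$ be admissible, let $D$ be Hilbertian, and let $m\in\R^n$. For a positive definite $\Sigma$, put $s=(\det\Sigma)^{1/(2n)}$ and $\delta=\|\ln(\Sigma/s^2)\|_F$. Then
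\[
D(P,\tau_mQ_\Sigma)\asymp D(P,Q_{s^2I})+D(P,S_\delta P)+D(P,\tau_{|m|e_1}P).
\]
\end{theorem}

Each term on the right depends on one real parameter, and only the first involves both distributions. In particular, the differences in scale, shape and location cannot cancel each other.

\subsection{Reduction to spherical functions}

All representations below are unitary and strongly continuous, and act on complex Hilbert spaces.

\begin{lemma}\label{lem:embed}
Let $P,Q$ be admissible and let $D$ be given by~\eqref{eq:D}. There exist a representation $\rho$ of the affine group and vectors $\Phi(M)$, indexed by the positive multiples $M$ of the measures $TP$ and $TQ$, such that
\[
\rho(T)\Phi(M)=\Phi(TM),\qquad
\langle\Phi(M_1),\Phi(M_2)\rangle=\int\sqrt{p_1p_2}\;\chi\Big(\ln\frac{p_1}{p_2}\Big)\,d\lambda,
\]
where $p_j=dM_j/d\lambda$. In particular, for probability measures,
\[
D(M_1,M_2)=1-\langle\Phi(M_1),\Phi(M_2)\rangle=\tfrac12\|\Phi(M_1)-\Phi(M_2)\|^2 .
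\]
\end{lemma}

\begin{proof}
Let $(T_j)$ be dense in the affine group. By continuity, $\lambda=\sum_j2^{-j}(T_jP+T_jQ)$ dominates all the measures in question. Write $\chi(x)=\E e^{i\xi x}$ and put
\[
\Phi(M)=(dM/d\lambda)^{1/2+i\xi}\in L^2(\lambda\otimes\mathbb P).
\]
The inner products are as stated. They do not depend on the dominating measure, and are therefore unchanged when the same $T$ is applied to both measures. Hence $\Phi(M)\mapsto\Phi(TM)$ extends to a unitary operator on the closed span of these vectors. For fixed $\xi$,
\[
|p_1^{1/2+i\xi}-p_2^{1/2+i\xi}|^2\le(1+4\xi^2)(\sqrt{p_1}-\sqrt{p_2})^2\le(1+4\xi^2)|p_1-p_2|,
\]
and the left side is also at most $2(p_1+p_2)$. Strong continuity follows by dominated convergence in $\xi$.
\end{proof}

Let $G=SL_n(\R)$ and $K=SO(n)$. Every $A\in G$ can be written as $O_1e^{\diag h}O_2$ with $O_1,O_2\in K$ and $h\in\fa$, and we put $\ell(A)=|h|$. By a \emph{spherical function} we always mean a positive definite one, that is,
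\[
\phi(A)=\langle\rho(A)v,v\rangle,
\]
where $\rho$ is a representation of $G$ whose $K$-fixed vectors are exactly the multiples of the unit vector $v$. Such a function is determined by
\[
u(h)=\phi(e^{\diag h}),\qquad h\in\fa .
\]
We shall use the Bochner--Godement theorem for the Gelfand pair $(G,K)$, see~\cite[Sections 8.4 and 9.3]{Wolf}. It states that for every $K$-fixed vector $w$ of any representation $\rho$ of $G$ there is a finite positive measure $\mu_w$ on the set of spherical functions such that
\begin{equation}\label{eq:BG}
\langle\rho(A)w,w\rangle=\int\phi(A)\,\mu_w(d\phi),\qquad A\in G.
\end{equation}

As explained in Section~\ref{sec:aux}, to each $\phi$ corresponds a number $\kappa=\kappa(\phi)\ge0$ such that
\[
u(h)=1-\tfrac12\kappa|h|^2+O(|h|^3),\qquad h\to0.
\]
The next three propositions hold for every spherical function. They are the core of the paper.

\begin{proposition}\label{prop:two}
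Either $\kappa=0$ and $\phi\equiv1$, or $\kappa\ge1/15$. For all $A\in G$,
\[
\tfrac1{128}\big(1\wedge\kappa\ell(A)^2\big)\le1-\Re\phi(A)\le|1-\phi(A)|\le2\big(1\wedge\kappa\ell(A)^2\big).
\]
\end{proposition}

\begin{proposition}\label{prop:BE}
Let $J\subset\{1,\dots,n\}$. Let $h^0\in\fa$ be constant on $J$, let $y\in\fa\setminus\{0\}$ vanish outside $J$, and assume that $|y_i-y_j|\le\theta$ for all $i,j\in J$. Then
\[
\big|u(h^0+y)-e^{-\kappa|y|^2/2}\,u(h^0)\big|\le C\,\frac{\theta}{|y|}\,\big(1\wedge\kappa|y|^2\big).
\]
\end{proposition}

\begin{proposition}\label{prop:compare}
Let $0\le k<n/2$. If $h,h'\in\fa$ have the same norm, the same $k$ largest entries and the same $k$ smallest entries, then
\[
|u(h)-u(h')|\le\frac{C}{\sqrt{k+1}}\,\big(1\wedge\kappa|h|^2\big).
\]
\end{proposition}

The following consequence of Proposition~\ref{prop:two} allows us to handle two different distributions.

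\begin{lemma}\label{lem:hilbert}
Let $a,b$ be $K$-fixed vectors of a representation $\rho$ of $G$, and put $\Delta_A(w)=\|\rho(A)w-w\|^2$.
\begin{enumerate}
\item[(a)] If $1\wedge\ell(A)\le2\ell(A')$, then $\Delta_A(a)\le C\Delta_{A'}(a)$.
\item[(b)] For all $A\in G$, we have $\Delta_A(a)+\Delta_A(b)\le C\|a-\rho(A)b\|^2$.
\end{enumerate}
\end{lemma}

\section{One elliptical distribution against another}
\label{sec:ell}

As in~\cite{IS}, denote by $\mathcal E(g,\Sigma)$ the distribution with density $(\det\Sigma)^{-1/2}g(x^\top\Sigma^{-1}x)$. When comparing two of them, we may take the first scatter matrix to be $I$. After rescaling the second generator, we may also assume that the second matrix has determinant one.

\begin{theorem}\label{thm:ell}
Let $g_1,g_2$ be arbitrary density generators, and let $\det\Sigma=1$, $\Sigma\ne I$. Put
\[
\sigma^2=\frac{n}{2(n+2)}\|\ln\Sigma\|_F^2,\qquad\eta=\frac{\|\ln\Sigma\|_{\mathrm{op}}}{\|\ln\Sigma\|_F},
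\]
and, with $L\sim N(\sigma^2/2,\sigma^2)$,
\[
\Psi=\frac{\pi^{n/2}}{\Gamma(n/2)}\;\E\int_0^\infty\big|g_1(r^2)-g_2(e^{2L/n}r^2)\big|\,r^{n-1}\,dr .
\]
Then the distance $\DTV=\DTV(\mathcal E(g_1,I),\mathcal E(g_2,\Sigma))$ satisfies
\[
|\DTV-\Psi|\le C\eta\,\min\{\DTV,\Psi\}.
\]
\end{theorem}

\begin{remark}
Since $\eta\le1$, we always have $\DTV\asymp\Psi$. If $\eta\to0$, then $\DTV/\Psi\to1$ uniformly over all pairs of generators, however small the distance is. This includes the Student and normal generators studied in~\cite{IS}, with degrees of freedom depending on $n$ in any way. If the eigenvalues, before rescaling, are drawn independently and uniformly from a fixed compact interval in $(0,\infty)$, then $\eta$ is of order $n^{-1/2}$.
\end{remark}

\begin{remark}
If $g_1=g_2$ is nonincreasing, then for fixed $L$ the difference under the integral does not change sign. Hence $\Psi=\frac12\E|1-e^{-L}|=\erf(\sigma/\sqrt8)$, whatever the generator.
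\end{remark}

\section{Distances between matrix-variate distributions}
\label{sec:matrix}

For $N>1$, a rotation-invariant density on $\R^{n\times N}$ need not be a function of a single radius, and polar coordinates no longer help. Theorem~\ref{thm:affine} still applies. It replaces $\Sigma$ by a shear, which moves only one row of the matrix. We illustrate this with two families. For the different problem of comparing the first of them with a normal distribution, see~\cite{Ouimet,GOR}.

\begin{theorem}\label{thm:matrix}
Let $N\ge1$, $\det\Sigma=1$ and $\delta=\|\ln\Sigma\|_F$.
\begin{enumerate}
\item[(a)] If $P$ is the matrix-variate $t$-distribution on $\R^{n\times N}$, with density proportional to $\det(I+X^\top X)^{-(\nu+n+N-1)/2}$, $\nu>0$, then
\[
\DTV(P,P_\Sigma)\asymp\min\Big\{1,\ \delta\sqrt{N\wedge(n+\nu)}\Big\}.
\]
\item[(b)] If $P$ is uniform on $\{X\in\R^{n\times N}:\|X\|_{\mathrm{op}}\le1\}$, then $\DTV(P,P_\Sigma)\asymp\min\{1,\ \delta N\}$.
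\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:affine}, $\DTV(P,P_\Sigma)\asymp\DTV(P,S_\delta P)$. Let $x_1,\dots,x_n\in\R^N$ be the rows of $X\sim P$. The latter distance is the expected TVD between the conditional distributions of $x_1$ and $x_1+\delta x_2$ given $x_2,\dots,x_n$. Put $M_j=I\pm\sum_{i\ge j}x_ix_i^\top$, with the upper sign in (a) and the lower sign in (b). Then
\begin{equation}\label{eq:rows}
\det M_j=\det M_{j+1}\,\big(1\pm x_j^\top M_{j+1}^{-1}x_j\big),\qquad
x_2^\top M_2^{-1}x_2=\frac{x_2^\top M_3^{-1}x_2}{1\pm x_2^\top M_3^{-1}x_2}.
\end{equation}
Let $Y=M_2^{-1/2}x_1$ and $Y'=M_3^{-1/2}x_2$. By the first identity, $Y$ is independent of $x_2,\dots,x_n$, and integrating out $x_1$ gives the distribution of $Y'$.
\begin{itemize}
\item In (a), put $\nu'=\nu+n-1>2$. The densities of $Y$ and $Y'$ are proportional to $(1+|y|^2)^{-(\nu'+N)/2}$ and $(1+|y|^2)^{-(\nu'-1+N)/2}$.
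\item In (b), put $\nu'=N$. The vector $Y$ is uniform on the unit ball, and the density of $Y'$ is proportional to $(1-|y|^2)_+^{1/2}$.
\end{itemize}
In both cases the density of $Y$ is radially nonincreasing. Hence the TVD between $Y$ and $Y+z$ equals $\mathbb P\{|Y_1|\le|z|/2\}$. The density of $\sqrt{\nu'}\,Y_1$ is at most $C$, and at least $c$ on $[-1/2,1/2]$. Therefore
\[
\DTV(P,S_\delta P)\asymp\E\big\{1\wedge\delta\sqrt{\nu'B}\big\},\qquad B=x_2^\top M_2^{-1}x_2 .
\]

In (a), it follows from~\eqref{eq:rows} that $B\sim\operatorname{Beta}(N/2,(\nu'-1)/2)$. Thus $\E B=N/(N+\nu'-1)$ and $\E B^2\le3(\E B)^2$, and the Paley--Zygmund inequality gives $\mathbb P\{B\ge c\,\E B\}\ge c$. In (b), $B$ is distributed as the ratio of independent chi-squared variables with $N$ and $3$ degrees of freedom. Thus $\E B=N$, and again $\mathbb P\{B\ge c\,\E B\}\ge c$. Together with Jensen's inequality, this shows that the last expectation is of order $1\wedge\delta\sqrt{\nu'\,\E B}$, which is the claim.
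\end{proof}

\section{Appendix}

\subsection{Auxiliary lemmas}\label{sec:aux}

Fix a spherical function $\phi(A)=\langle\rho(A)v,v\rangle$. If $f\in C_c^\infty(G)$ is left $K$-invariant, then the smooth vector $\int f(A)\rho(A)v\,dA$ is $K$-fixed, and so it is a multiple of $v$. The multiple is nonzero when $f$ is a probability density supported near $K$. Hence $v$ is a smooth vector.

For a traceless matrix $X$, let $\partial_X=\frac{d}{dt}\rho(e^{tX})|_{t=0}$. These operators are skew-symmetric on smooth vectors, $[\partial_X,\partial_Y]=\partial_{[X,Y]}$, and
\begin{equation}\label{eq:kill}
\partial_Mv=0\quad\text{if }M^\top=-M .
\end{equation}
The commutator of two elements of $\fp$ is antisymmetric. So the form $\langle\partial_Xv,\partial_Yv\rangle$ is symmetric on $\fp$, and hence real. A polynomial on $\fp$ which is invariant under conjugation by $K$ is a polynomial in $\tr X^2,\tr X^3,\dots$. Consequently there are real numbers $\kappa\ge0$, $\alpha$ and $\beta$ such that for $X,Y\in\fp$
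\begin{equation}\label{eq:moments}
\begin{gathered}
\langle\partial_Xv,v\rangle=0,\qquad\langle\partial_Xv,\partial_Yv\rangle=\kappa\tr XY,\\
q(X):=\|\partial_X^2v\|^2=\alpha(\tr X^2)^2+\beta\tr X^4 .
\end{gathered}
\end{equation}
If $\kappa=0$, then $\phi\equiv1$ and Propositions~\ref{prop:two}--\ref{prop:compare} are trivial. We assume that $\kappa>0$ in the rest of this subsection and in their proofs.

Write $X_{ij}=E_{ij}+E_{ji}$ and $\partial_{ij}=\partial_{X_{ij}}$ for $i\ne j$. Given weights $w_{ij}=w_{ji}\ge0$, put
\begin{equation}\label{eq:weights}
W=\sum_{i<j}w_{ij},\qquad r_i=\sum_{j\ne i}w_{ij},\qquad r=(r_1,\dots,r_n).
\end{equation}

\begin{lemma}\label{lem:four}
We have $\kappa\ge1/15$ and $q(X)\le48\kappa^2\|X\|_F^4$ for all $X\in\fp$. Moreover, the vectors $z_{ij}=\frac12\partial_{ij}^2v+\kappa v$ satisfy
\begin{equation}\label{eq:variance}
\Big\|\sum_{i<j}w_{ij}z_{ij}\Big\|\le8\kappa|r|
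\end{equation}
for all nonnegative weights.
\end{lemma}

\begin{proof}
\emph{Step 1: symmetrization.} For $X,Y,Z,V\in\fp$, let $F(X,Y,Z,V)=\langle\partial_X\partial_Y\partial_Z\partial_Vv,v\rangle$. By~\eqref{eq:kill}, $F$ is symmetric in its first two and in its last two arguments, and
\[
F(X,Y,Z,V)-F(X,Z,Y,V)=\langle\partial_X\partial_{[[Y,Z],V]}v,v\rangle=-\kappa\tr\big(X[[Y,Z],V]\big).
\]
The symmetrization $F^s$ of $F$ is the polarization of $q$, so it is real. By the last display, $F$ is real too. Taking adjoints, we obtain $F(X,Y,Z,V)=F(Z,V,X,Y)$. Thus $F^s$ is the average of $F$ over the three ways to pair the arguments, which gives
\begin{equation}\label{eq:sym}
F^s(X,Y,Z,V)=F(X,Y,Z,V)+\frac\kappa3\tr\big(X[[Y,Z],V]+X[[Y,V],Z]\big).
\end{equation}
Since $6F^s(X,X,Y,Y)$ is the coefficient of $s^2t^2$ in $q(sX+tY)$, we have in particular
\begin{equation}\label{eq:XXYY}
\begin{split}
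6F(X,X,Y,Y)+4\kappa\|[X,Y]\|_F^2
&=\alpha\big(2\tr X^2\tr Y^2+4(\tr XY)^2\big)\\
&\quad+\beta\big(4\tr X^2Y^2+2\tr XYXY\big).
\end{split}
\end{equation}

\emph{Step 2: a linear relation.} Let $Y_1,\dots,Y_d$ be an orthonormal basis of $\fp$, where $d=(n^2+n-2)/2$. The vector $\sum_l\partial_{Y_l}^2v$ is $K$-fixed, and so by~\eqref{eq:moments} it equals $-d\kappa v$. For every symmetric matrix $X$,
\[
\sum_lY_lXY_l=\tfrac12\big(X+(\tr X)I\big)-\tfrac1nX .
\]
For $X\in\fp$ with $\|X\|_F=1$, it follows that
\[
\sum_l\tr X^2Y_l^2=\frac dn,\qquad\sum_l\tr XY_lXY_l=\frac12-\frac1n,\qquad\sum_l\|[X,Y_l]\|_F^2=n .
\]
Summing~\eqref{eq:XXYY} over $Y=Y_l$ therefore yields
\begin{equation}\label{eq:casimir}
(n^2+n+2)\,\alpha+\Big(2n+3-\frac6n\Big)\beta=3(n^2+n-2)\kappa^2+4n\kappa .
\end{equation}

\emph{Step 3: two squares.} Put $\gamma_1=2\alpha+\beta-2\kappa$ and $\gamma_2=4\alpha-\beta-4\kappa$. Take $X=X_{12}$ and $Y=E_{11}-E_{22}$. Then $q(X)=q(Y)=4\alpha+2\beta$, and~\eqref{eq:XXYY} gives $3F(X,X,Y,Y)=4\alpha+2\beta-16\kappa$. Hence
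\[
0\le\|(\partial_X^2+\partial_Y^2)v\|^2=\tfrac{16}{3}\gamma_1 .
\]
Now let $n\ge4$. The matrices $X_{12}$ and $X_{34}$ commute, as do $X_{23}$ and $X_{14}$. By~\eqref{eq:XXYY},
\begin{equation}\label{eq:disjoint}
\|\partial_{12}\partial_{34}v\|^2=\|\partial_{23}\partial_{14}v\|^2=F(X_{12},X_{12},X_{34},X_{34})=\tfrac43\alpha .
\end{equation}
The coefficient of $t_1t_2t_3t_4$ in $q(t_1X_{12}+t_2X_{34}+t_3X_{23}+t_4X_{14})$ is $8\beta$, so $F^s(X_{12},X_{34},X_{23},X_{14})=\beta/3$. Also,
\[
[[X_{34},X_{23}],X_{14}]=[[X_{34},X_{14}],X_{23}]=-X_{12}.
\]
By~\eqref{eq:sym}, $F(X_{12},X_{34},X_{23},X_{14})=(\beta+4\kappa)/3$. Therefore
\[
0\le\|(\partial_{12}\partial_{34}-\partial_{23}\partial_{14})v\|^2=\tfrac23\gamma_2 .
\]
If $n=3$, then $\tr X^4=\frac12(\tr X^2)^2$ on $\fp$, and~\eqref{eq:moments} determines only $2\alpha+\beta$. In this case we choose $\alpha$ and $\beta$ so that $\gamma_2=0$.

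\emph{Step 4: the bounds on $\kappa$ and $q$.} Substitute $\alpha=\kappa+(\gamma_1+\gamma_2)/6$ and $\beta=(2\gamma_1-\gamma_2)/3$ into~\eqref{eq:casimir} and multiply by $6n$. This gives
\begin{multline*}
(n-1)(n+4)(n+6)\,\gamma_1+(n+2)(n-2)(n-3)\,\gamma_2+6n(n-1)(n-2)\,\kappa\\
=18n(n-1)(n+2)\,\kappa^2 .
\end{multline*}
All three terms on the left are nonnegative. Hence
\[
\kappa\ge\frac{n-2}{3(n+2)}\ge\frac1{15},\qquad\gamma_1\le18\kappa^2,\qquad\gamma_2\le108\kappa^2 .
\]
Using $\kappa\le15\kappa^2$, we get $\alpha\le36\kappa^2$ and $-36\kappa^2\le\beta\le12\kappa^2$. This proves the bound on $q$. Returning to~\eqref{eq:casimir}, we also obtain
\begin{equation}\label{eq:alpha}
\alpha\le\Big(3+\frac{168}n\Big)\kappa^2 .
\end{equation}

\emph{Step 5: proof of~\eqref{eq:variance}.} We have $\|z_{ij}\|^2=\frac14q(X_{ij})-\kappa^2\le48\kappa^2$. If the pairs $\{i,j\}$ and $\{i',j'\}$ are disjoint, then by~\eqref{eq:disjoint} and~\eqref{eq:alpha}
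\[
\langle z_{ij},z_{i'j'}\rangle=\frac\alpha3-\kappa^2\le\frac{56\kappa^2}n .
\]
The sum of $w_{ij}w_{i'j'}$ over all pairs which are not disjoint is at most $|r|^2$. Moreover, $4W^2=(\sum_ir_i)^2\le n|r|^2$. So the square of the left side of~\eqref{eq:variance} is at most $(48+14)\kappa^2|r|^2$.
\end{proof}

The next lemma shows that along suitable paths $u$ almost solves a linear differential equation. Because this equation is damped, the error does not grow with $\kappa$.

\begin{lemma}\label{lem:flow}
Let $h\colon[0,1]\to\fa$ be continuous, and assume that on $(0,1]$
\[
\dot h(t)=\sum_{i<j}c_{ij}(t)(e_i-e_j)
\]
with continuous $c_{ij}$. Assume that the weights $w_{ij}(t)=c_{ij}(t)\tanh(h_i(t)-h_j(t))$ are nonnegative and bounded, and that the quantities~\eqref{eq:weights} satisfy $|r(t)|\le\varepsilon W(t)$. Then, with $\Lambda=\int_0^1W(t)\,dt$,
\[
\big|u(h(1))-e^{-\kappa\Lambda}u(h(0))\big|\le8\varepsilon\,(1-e^{-\kappa\Lambda}).
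\]
\end{lemma}

\begin{proof}
Fix $h\in\fa$ and $i<j$. Put $A=e^{\diag h}$, $s=h_i-h_j$ and $M=E_{ij}-E_{ji}$. Then
\[
A^{-1}MA=\cosh(s)M-\sinh(s)X_{ij},\qquad[M,X_{ij}]=2(E_{ii}-E_{jj}).
\]
Using~\eqref{eq:kill} twice, we find
\[
0=\langle\partial_M\rho(A)\partial_{ij}v,v\rangle
=2\cosh(s)\langle\rho(A)\partial_{E_{ii}-E_{jj}}v,v\rangle-\sinh(s)\langle\rho(A)\partial_{ij}^2v,v\rangle .
\]
The first inner product on the right is the derivative of $u$ at $h$ in the direction $e_i-e_j$. So this derivative equals $\tanh(s)\big(-\kappa u(h)+\langle\rho(A)z_{ij},v\rangle\big)$. Summing with the coefficients $c_{ij}$ and applying~\eqref{eq:variance}, we obtain
\[
\Big|\frac d{dt}u(h(t))+\kappa W(t)\,u(h(t))\Big|\le8\kappa|r(t)|\le8\varepsilon\kappa W(t).
\]
It remains to multiply by $\exp\big(-\kappa\int_t^1W\big)$ and to integrate over $(0,1]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}

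The bound on $\kappa$ is part of Lemma~\ref{lem:four}. We may assume that $A=e^{\diag h}$. By Bochner's theorem, $t\mapsto u(th)$ is the characteristic function of a random variable. By~\eqref{eq:moments} and Lemma~\ref{lem:four}, this variable has mean zero, variance $x=\kappa\ell(A)^2$ and fourth moment at most $48x^2$. Hence $|1-\phi(A)|\le2\wedge(x/2)$, and
\begin{equation}\label{eq:small}
1-\Re\phi(A)\ge\frac x2-2x^2\ge\frac x4\qquad\text{if }x\le\frac18 .
\end{equation}

For larger $x$ we use two observations. First, for every $A\in G$,
\begin{equation}\label{eq:IVT}
\text{the function }K\ni O\mapsto\ell(A^{-1}OA)\text{ takes every value in }[0,\ell(A)].
\end{equation}
It is enough to check this for $A=e^{\diag h}$. If $O\in K$ is a signed permutation matrix, then $\ell(A^{-1}OA)=|\tilde h-h|$, where $\tilde h$ is the corresponding rearrangement of $h$. The average of $|\tilde h-h|^2$ over all permutations is $2|h|^2$, so some value of the function is at least $\ell(A)$. The function is continuous and vanishes at $I$, and $K$ is connected. This proves~\eqref{eq:IVT}.

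Second, if $a$ and $b$ are $K$-fixed vectors of any representation, then
\begin{equation}\label{eq:conj}
\|\rho(A^{-1}OA)b-b\|=\|\rho(O)\rho(A)b-\rho(A)b\|\le2\|\rho(A)b-a\| .
\end{equation}

Now let $x>1/8$, and choose $O$ with $\kappa\ell(A^{-1}OA)^2=1/8$. By~\eqref{eq:small}, and by~\eqref{eq:conj} with $a=b=v$,
\[
\tfrac1{32}\le1-\Re\phi(A^{-1}OA)\le4\big(1-\Re\phi(A)\big).
\]
This gives the lower bound. \qed

\subsection{Proof of Proposition~\ref{prop:BE}}

We may take $\theta=\max_{i,j\in J}|y_i-y_j|>0$. Then $\varepsilon=\theta/|y|$ is at most $\sqrt2$. In the sums below, $i$ and $j$ range over $J$. Since $\sum_iy_i=0$,
\[
y=\frac1{|J|}\sum_{i<j}(y_i-y_j)(e_i-e_j),\qquad|y|^2=\frac1{|J|}\sum_{i<j}(y_i-y_j)^2 .
\]
We apply Lemma~\ref{lem:flow} to $h(t)=h^0+ty$. As $h^0$ is constant on $J$, the weights are
\[
w_{ij}(t)=\frac1{|J|}(y_i-y_j)\tanh\big(t(y_i-y_j)\big),\qquad i,j\in J,
\]
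and zero otherwise. The concavity of $\tanh$ on $[0,\infty)$ and the bounds $s/(1+s)\le\tanh s\le s$ give
\[
\frac{t|y|^2}{1+\theta}\le\frac{\tanh(t\theta)}\theta|y|^2\le W(t)\le t|y|^2 .
\]
By the Cauchy--Schwarz inequality,
\[
|r(t)|^2\le\tanh^2(t\theta)\,\frac1{|J|}\sum_{i,j}(y_i-y_j)^2=2\tanh^2(t\theta)|y|^2\le2\varepsilon^2W(t)^2 .
\]
Put $x=\kappa|y|^2/2$ and $z=x/(1+\theta)$, so that $z\le\kappa\Lambda\le x$. Lemma~\ref{lem:flow} yields
\[
|u(h^0+y)-e^{-\kappa\Lambda}u(h^0)|\le8\sqrt2\,\varepsilon\,(1\wedge x).
\]

It remains to replace $\kappa\Lambda$ by $x$. Since $\kappa\ge1/15$, we have $\theta^2=\varepsilon^2|y|^2\le30\varepsilon^2z(1+\theta)$. So $\theta\le\varepsilon\sqrt{60z}$ if $\theta\le1$, and $\theta\le60\varepsilon^2z$ otherwise. In both cases $\theta\le C\varepsilon(1+z)$. Therefore
\[
0\le e^{-\kappa\Lambda}-e^{-x}\le(x-z)e^{-z}=\theta ze^{-z}\le C\varepsilon\,z(1+z)e^{-z}\le C\varepsilon\,(1\wedge x).
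\]
As $|u(h^0)|\le1$, the claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:compare}}

For $k=0$ the claim follows from the upper bound in Proposition~\ref{prop:two}. Let $k\ge1$. Proposition~\ref{prop:BE} alone is not enough, because a few of the middle entries may dominate the others. We therefore first move the extreme entries, which produces an additional damping factor.

Since $u$ is symmetric, we may arrange $h$ and $h'$ in decreasing order. Put
\[
J=\{k+1,\dots,n-k\},\qquad i^*=n+1-i,\qquad\theta=h_k-h_{k^*}.
\]
The vectors $h$ and $h'$ agree outside $J$. So on $J$ they have the same sum and the same sum of squares. Let $y$ and $y'$ be their restrictions to $J$, centered and extended by zero. Then $|y|=|y'|\le|h|$, and within $J$ the entries of each of them differ by at most $\theta$. If $y=0$, then $h=h'$. We may thus assume that $y\ne0$, and then $\theta>0$. For $i\le k$ we have $s_i:=h_i-h_{i^*}\ge\theta$, whence
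\begin{equation}\label{eq:theta}
|h|^2\ge k\theta^2/2 .
\end{equation}

Define a path with $h(1)=h$ as follows. The entries in $J$ and the sums $h_i(t)+h_{i^*}(t)$, $i\le k$, stay constant. The differences $s_i(t)=h_i(t)-h_{i^*}(t)\ge0$ are given by
\[
\ln\cosh s_i(t)=\ln\cosh s_i-(1-t)\ln\cosh\theta .
\]
The right side is positive for $t>0$, so the path is smooth on $(0,1]$, with $\dot h=\frac12\sum_{i\le k}\dot s_i(e_i-e_{i^*})$. The only nonzero weights are
\[
w_{ii^*}=\tfrac12\dot s_i\tanh s_i(t)=\tfrac12\ln\cosh\theta,\qquad i\le k.
\]
Hence $|r|=\sqrt{2/k}\,W$ and $\Lambda=\frac k2\ln\cosh\theta$. Using~\eqref{eq:theta},
\begin{equation}\label{eq:Lambda}
\frac k6\,(1\wedge\theta^2)\le\Lambda\le\frac{k\theta^2}4\le\frac{|h|^2}2 .
\end{equation}
Define the path $h'(t)$ in the same way. Lemma~\ref{lem:flow}, applied to both paths, gives
\begin{equation}\label{eq:both}
|u(h)-u(h')|\le e^{-\kappa\Lambda}\,|u(h(0))-u(h'(0))|+\frac C{\sqrt k}\big(1\wedge\kappa|h|^2\big).
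\end{equation}

The starting points are $h(0)=h^0+y$ and $h'(0)=h^0+y'$, with the same vector $h^0\in\fa$, which is constant on $J$. We apply Proposition~\ref{prop:BE} to each of them. Since $|y|=|y'|$, $|u|\le1$ and $1\wedge\kappa|y|^2\le\sqrt\kappa\,|y|$, the first term on the right of~\eqref{eq:both} is at most
\[
Ce^{-\kappa\Lambda}\min\big\{1,\ \theta\sqrt\kappa,\ \kappa\theta|h|\big\}.
\]
By~\eqref{eq:theta}, this is at most $C\kappa|h|^2/\sqrt k$. It is also at most $C/\sqrt k$. Indeed, by~\eqref{eq:Lambda} and $\kappa\ge1/15$, it is bounded by $C\theta\sqrt\kappa\,e^{-k\kappa\theta^2/6}$ if $\theta\le1$, and by $Ce^{-k/90}$ if $\theta>1$. \qed

\subsection{Proof of Lemma~\ref{lem:hilbert}}

By~\eqref{eq:BG} and Proposition~\ref{prop:two},
\[
\Delta_A(a)=2\int\big(1-\Re\phi(A)\big)\,\mu_a(d\phi)\asymp\int\big(1\wedge\kappa(\phi)\ell(A)^2\big)\,\mu_a(d\phi).
\]
Since $\kappa$ is either zero or at least $1/15$, the assumption of (a) implies that $1\wedge\kappa\ell(A)^2\le60\,(1\wedge\kappa\ell(A')^2)$. This proves (a).

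For (b), use~\eqref{eq:IVT} to choose $O\in K$ with $\ell(A^{-1}OA)=\ell(A)$. By (a) and~\eqref{eq:conj},
\[
\Delta_A(b)\le C\Delta_{A^{-1}OA}(b)\le C\|a-\rho(A)b\|^2.
\]
Exchanging $a$ with $b$ and $A$ with $A^{-1}$ gives the same bound for $\Delta_{A^{-1}}(a)=\Delta_A(a)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $s=(\det\Sigma)^{1/(2n)}$, $A=\Sigma^{1/2}/s$ and $A'=(\Sigma')^{1/2}/s$. Then $A,A'\in G$, and the logarithms of their eigenvalues satisfy the assumptions of Proposition~\ref{prop:compare}. Together with Proposition~\ref{prop:two}, this gives
\[
|\phi(A)-\phi(A')|\le\frac C{\sqrt{k+1}}\big(1-\Re\phi(A)\big)
\]
for every spherical function. Let $\rho$ be the representation from Lemma~\ref{lem:embed}. By~\eqref{eq:BG}, every $K$-fixed vector $w$ satisfies
\[
\big|\langle(\rho(A)-\rho(A'))w,w\rangle\big|\le\frac C{\sqrt{k+1}}\,\Delta_A(w).
\]
Apply this to $w=b+i^ja$, $j=0,1,2,3$, where $a$ and $b$ are $K$-fixed. By polarization and the parallelogram identity,
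\begin{equation}\label{eq:polar}
\big|\langle(\rho(A)-\rho(A'))b,a\rangle\big|\le\frac C{\sqrt{k+1}}\big(\Delta_A(a)+\Delta_A(b)\big).
\end{equation}

Take $a=\Phi(P)$ and $b=\Phi(Q_{s^2I})$. The left side of~\eqref{eq:polar} is then $|D(P,Q_\Sigma)-D(P,Q_{\Sigma'})|$. By Lemma~\ref{lem:hilbert}(b),
\begin{equation}\label{eq:self}
\Delta_A(a)+\Delta_A(b)\le C\,D(P,Q_\Sigma).
\end{equation}
Since the roles of $\Sigma$ and $\Sigma'$ can be exchanged, (a) follows.

For (b), let $D=\DTV$ and apply~\eqref{eq:polar} to $\Phi(\omega P)$ and $\Phi((1-\omega)Q_{s^2I})$. The left side becomes $|R_\omega(P,Q_\Sigma)-R_\omega(P,Q_{\Sigma'})|$. The sum on the right becomes $\omega\Delta_A(a)+(1-\omega)\Delta_A(b)$, and~\eqref{eq:self} applies again. \qed

\subsection{Proof of Theorem~\ref{thm:affine}}

Keep $A$, $a$ and $b$ from the previous proof, and write $Tw$ for $\rho(T)w$. Put $\varepsilon=\|a-\tau_mAb\|$ and $\psi(x)=\|a-\tau_xa\|$. By the triangle inequality,
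\[
\varepsilon\le\psi(m)+\|a-Aa\|+\|a-b\| .
\]
We show that each term on the right is at most $C\varepsilon$.

The map $-I$ fixes $a$ and $b$, so $\|a-\tau_{-m}Ab\|=\varepsilon$. Thus both $\tau_ma$ and $\tau_{-m}a$ lie within $\varepsilon$ of $Ab$, and $\psi(2m)\le2\varepsilon$. The function $\psi$ is subadditive and depends only on $|x|$. The vector $m$ is a sum of two vectors of length $2|m|$, so $\psi(m)\le4\varepsilon$. It follows that $\|a-Ab\|\le5\varepsilon$. Lemma~\ref{lem:hilbert}(b) now gives $\|a-Aa\|\le C\varepsilon$, and then $\|a-b\|=\|Aa-Ab\|\le C\varepsilon$. Hence
\[
\varepsilon^2\asymp\|a-b\|^2+\Delta_A(a)+\psi(|m|e_1)^2 .
\]

Finally, $\ell(A)=\delta/2$ and $\ell(S_\delta)=\sqrt2\arsinh(\delta/2)$. So Lemma~\ref{lem:hilbert}(a) applies in both directions, and $\Delta_A(a)\asymp\Delta_{S_\delta}(a)$. By Lemma~\ref{lem:embed}, this is the claim. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

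Let $n\ge4k$. Let $h\in\fa$ have $2k$ entries equal to $1$, $k$ entries equal to $-1$, and $n-3k$ entries equal to $-k/(n-3k)$. For $\varepsilon>0$, the matrices $\Sigma_\pm=e^{\mp2\varepsilon\diag h}$ satisfy the assumptions of Theorem~\ref{thm:main}. Put $a=\sqrt{6k}$, and let $P$ and $Q$ be uniform on the centered balls of radii $1$ and $e^{\varepsilon a/n}$. Computing the volume of the intersection of the supports in polar coordinates, we get
\[
1-\DTV(P,Q_{\Sigma_\pm})=\E\min\big\{e^{-\varepsilon a},\,|e^{\pm\varepsilon\diag h}U|^{-n}\big\}.
\]
Hence
\[
\lim_{\varepsilon\to0}\varepsilon^{-1}\DTV(P,Q_{\Sigma_\pm})=\E\max\Big\{a,\ \pm n\sum_ih_iU_i^2\Big\}.
\]
As $n\to\infty$, the variables $n\sum_ih_iU_i^2$ have bounded second moments and converge in distribution to a variable $V$. Here $V$ is a sum of $k$ independent copies of $Z_1^2+Z_2^2-Z_3^2-1$, where the $Z_j$ are independent standard normal variables. Therefore
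\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\lim_{\varepsilon\to0}\frac{\DTV(P,Q_{\Sigma_\pm})}{\varepsilon a}=1+\int_1^\infty\mathbb P\{\pm V/a>x\}\,dx .
\end{equation}

The summands of $V$ have a density, mean $0$, variance $6$ and third moment $8$. Let $\varphi$ be the standard normal density and $\gamma=8/6^{3/2}$. The nonuniform Edgeworth expansion~\cite[Chapter VI, \S3]{Petrov} states that, uniformly in $x$,
\[
\mathbb P\{\pm V/a>x\}=\mathbb P\{Z_1>x\}\pm\frac{\gamma}{6\sqrt k}(x^2-1)\varphi(x)+\frac{o(k^{-1/2})}{(1+|x|)^3}.
\]
So the right side of~\eqref{eq:limit} equals $1+\E(Z_1-1)_+\pm\gamma\varphi(1)/(6\sqrt k)+o(k^{-1/2})$. For large $k$, it remains to take $n$ large and then $\varepsilon$ small. \qed

\subsection{Proof of Theorem~\ref{thm:ell}}

Let $A=\Sigma^{1/2}=e^H$, where $H\in\fp$. For $l\in\R$, put
\[
M(l)=\int_{\R^n}g_1(|x|^2)\wedge g_2(e^{2l/n}|x|^2)\,dx .
\]
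Polar coordinates give the first of the identities
\begin{equation}\label{eq:M}
1-\DTV=\E M\big(n\ln|A^{-1}U|\big),\qquad1-\Psi=\E M(L).
\end{equation}
The second holds because $g_2(e^{2l/n}|x|^2)$ integrates to $e^{-l}$ and $\E e^{-L}=1$.

Let $b_n$ be the volume of the unit ball, and define unit vectors $f_1,f_2\in L^2(\R;L^2(0,\infty))$ by
\[
f_j(s)=(b_ne^s)^{1/2}\,\mathbf 1_{(0,\;g_j(e^{2s/n}))}.
\]
Denote their unitary Fourier transforms by $\hat f_j$. The substitution $s=n\ln|x|$ and Plancherel's theorem give
\[
M(l)=e^{-l/2}\int_\R\langle f_2(s+l),f_1(s)\rangle\,ds=\int_\R e^{(-1/2+i\xi)l}\,\langle\hat f_2(\xi),\hat f_1(\xi)\rangle\,d\xi .
\]
Inserting this into~\eqref{eq:M}, we obtain
\begin{equation}\label{eq:mellin}
1-\DTV=\int_\R\phi_\xi(A)\langle\hat f_2,\hat f_1\rangle\,d\xi,\qquad
1-\Psi=\int_\R e^{-x_\xi/2}\langle\hat f_2,\hat f_1\rangle\,d\xi,
\end{equation}
where $\phi_\xi(A)=\E|A^{-1}U|^{n(-1/2+i\xi)}$ and $x_\xi=\sigma^2(\frac14+\xi^2)$.

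The function $\phi_\xi$ is spherical. Indeed, the map $y\mapsto A^{-1}y/|A^{-1}y|$ of the unit sphere has Jacobian $|A^{-1}y|^{-n}$. So
\[
(\rho_\xi(A)f)(y)=|A^{-1}y|^{n(-1/2+i\xi)}f\big(A^{-1}y/|A^{-1}y|\big)
\]
is a unitary representation on $L^2$ of the sphere. Its $K$-fixed vectors are the constants, and $\phi_\xi(A)=\langle\rho_\xi(A)1,1\rangle$. To find $\kappa(\phi_\xi)$, expand
\[
n\ln|e^{-tH}U|=-tn\,U^\top HU+t^2n\big(U^\top H^2U-(U^\top HU)^2\big)+O(t^3).
\]
Since $\E(U^\top HU)^2=2\|H\|_F^2/(n(n+2))$, this variable has mean $t^2\sigma^2/2+O(t^3)$ and second moment $t^2\sigma^2+O(t^3)$. Thus $\phi_\xi(e^{tH})=1-t^2x_\xi/2+O(t^3)$, which means that $\kappa(\phi_\xi)\|H\|_F^2=x_\xi$.

Apply Proposition~\ref{prop:BE} with $J=\{1,\dots,n\}$, $h^0=0$, $y$ the vector of eigenvalues of $H$, and $\theta=2\eta|y|$. It gives $|\phi_\xi(A)-e^{-x_\xi/2}|\le C\eta\,(1\wedge x_\xi)$. By~\eqref{eq:mellin},
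\[
|\DTV-\Psi|\le C\eta\,\Theta,\qquad\text{where}\quad\Theta=\int_\R(1\wedge x_\xi)\big(\|\hat f_1\|^2+\|\hat f_2\|^2\big)\,d\xi .
\]

It remains to show that $\Theta\le C\min\{\DTV,\Psi\}$. The second identity in~\eqref{eq:mellin} implies
\[
2\Psi\ge\int_\R(1-e^{-x_\xi/2})\big(\|\hat f_1\|^2+\|\hat f_2\|^2\big)\,d\xi\ge\frac\Theta3 .
\]
Proposition~\ref{prop:two} and the first identity in~\eqref{eq:mellin}, applied to the pairs $(g_1,g_1)$ and $(g_2,g_2)$, give
\[
\Theta\le128\sum_{j=1}^2\DTV\big(\mathcal E(g_j,I),\mathcal E(g_j,\Sigma)\big).
\]
By~\eqref{eq:self}, the right side is at most $C\,\DTV(\mathcal E(g_1,I),\mathcal E(g_2,\Sigma))$. \qed

\begin{thebibliography}{99}

\bibitem{BU} S.~S. Barsov and V.~V. Ul'yanov, ``Estimates of the proximity of Gaussian measures,'' \emph{Soviet Math. Dokl.}, vol.~34, pp.~462--466, 1987.

\bibitem{DMR} L.~Devroye, A.~Mehrabian, and T.~Reddad, ``The total variation distance between high-dimensional Gaussians with the same mean,'' arXiv:1810.08693.

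\bibitem{AAL} J.~Arbas, H.~Ashtiani, and C.~Liaw, ``Polynomial time and private learning of unbounded Gaussian mixture models,'' in \emph{Proc. ICML}, 2023.

\bibitem{BP} L.~Barabesi and L.~Pratelli, ``An inequality for the total variation distance between high-dimensional centered Gaussian laws,'' \emph{Statist. Probab. Lett.}, 2024.

\bibitem{BFS} A.~Bhattacharyya, W.~Feng, and P.~Srivastava, ``Approximating the total variation distance between Gaussians,'' arXiv:2503.11099.

\bibitem{AKVZ} A.~Avital, A.~Kontorovich, R.~Vershynin, and G.~Zou, ``Total variation distance between product distributions: an analytic proxy,'' arXiv:2609.21049.

\bibitem{IS} P.~Ievlev and T.~Shashkov, ``Upper and lower bounds on TVD and KLD between centered elliptical distributions in high-dimensional setting,'' arXiv:2501.02553.

\bibitem{NO1} F.~Nielsen and K.~Okamura, ``On the $f$-divergences between densities of a multivariate location or scale family,'' arXiv:2204.10952.

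\bibitem{NO2} F.~Nielsen and K.~Okamura, ``Group invariance of $f$-divergences and the Fisher--Rao distance,'' arXiv:2606.25790.

\bibitem{FT} B.~Fuglede and F.~Tops{\o}e, ``Jensen--Shannon divergence and Hilbert space embedding,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, 2004.

\bibitem{ASTB} I.~Azangulov, A.~Smolensky, A.~Terenin, and V.~Borovitskiy, ``Stationary kernels and Gaussian processes on Lie groups and their homogeneous spaces II: non-compact symmetric spaces,'' arXiv:2301.13088.

\bibitem{Wolf} J.~A. Wolf, \emph{Harmonic Analysis on Commutative Spaces}. American Mathematical Society, 2007.

\bibitem{BrayPinsky} W.~O. Bray and M.~A. Pinsky, ``Growth properties of Fourier transforms via moduli of continuity,'' \emph{J. Funct. Anal.}, vol.~255, 2008.

\bibitem{MT} J.~Matz and N.~Templier, ``Sato--Tate equidistribution for families of Hecke--Maass forms on $SL(n,\R)/SO(n)$,'' arXiv:1505.07285.

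\bibitem{OV} G.~Olshanski and A.~Vershik, ``Ergodic unitarily invariant measures on the space of infinite Hermitian matrices,'' \emph{Amer. Math. Soc. Transl. Ser.~2}, vol.~175, 1996.

\bibitem{BR} D.~Brennecken and M.~R\"osler, ``Limits of Bessel functions for root systems as the rank tends to infinity,'' arXiv:2401.02515.

\bibitem{Tikhomirov} A.~N. Tikhomirov, ``On the convergence rate in the central limit theorem for weakly dependent random variables,'' \emph{Theory Probab. Appl.}, vol.~25, 1980.

\bibitem{Meckes} E.~Meckes, ``On the approximate normality of eigenfunctions of the Laplacian,'' \emph{Trans. Amer. Math. Soc.}, vol.~361, 2009.

\bibitem{Kazhdan} D.~A. Kazhdan, ``Connection of the dual space of a group with the structure of its closed subgroups,'' \emph{Funct. Anal. Appl.}, vol.~1, 1967.

\bibitem{Ozawa} N.~Ozawa, ``Noncommutative real algebraic geometry of Kazhdan's property (T),'' \emph{J. Inst. Math. Jussieu}, vol.~15, 2016.

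\bibitem{Servedio} R.~A. Servedio, ``Every linear threshold function has a low-weight approximator,'' \emph{Comput. Complexity}, vol.~16, 2007.

\bibitem{Ouimet} F.~Ouimet, ``Local normal approximations and probability metric bounds for the matrix-variate $T$ distribution and its application to Hotelling's $T$ statistic,'' arXiv:2202.04100.

\bibitem{GOR} R.~E. Gaunt, F.~Ouimet, and D.~Richards, ``Stein's method for the matrix normal distribution,'' arXiv:2601.11422.

\bibitem{Petrov} V.~V. Petrov, \emph{Sums of Independent Random Variables}. Springer, 1975.

\end{thebibliography}

\end{document}
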